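# Sharp Limits on Slope Preservation for Bivariate Diagnostics of Functions of Dependent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a bivariate effect plot can preserve the slopes of the function it summarizes. Hooker (2007) asked that such a plot recover additive components and avoid regions of low probability. We show that, under strong dependence, these two requirements force every method to create slopes that the function does not have. For nonlinear methods the statement concerns differences between plots.

We determine the least possible worst-case inflation of slopes on a plotting window well inside the range of the data. On a bounded convex support whose slices have width $h$ it is $\log(1/h)+O(1)$. For log-concave inputs with variance inflation factor $V$ it is $(\tfrac12+o(1))\log V$, when the mean square sensitivity of the plot is limited to $V^c$ for a fixed $c>1$. Neither result depends on the number of unplotted variables, and an explicit linear method attains both. On one convex support, the bivariate weighted functional ANOVA and accumulated local effects inflate slopes by at least $1/(3h)$.

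**Keywords:** extrapolation, functional ANOVA, accumulated local effects, variance inflation, lower bounds

## 1 Introduction

This paper concerns the limits of graphical diagnostics for a black box function $F(x,z)$. Here $x=(x_1,x_2)$ holds two variables to be plotted and $z$ holds the remaining $d-2$. A diagnostic replaces $F$ by a surface $f(x)$, which is read through its slopes. Does the prediction rise with $x_1$? How quickly? Is there a dip?

The partial dependence of Friedman (2001) is the surface $EF(x,Z)$. Its slopes are averages of slopes of $F$, but under dependence it evaluates $F$ far from the data. Hooker (2007) proposed a weighted functional ANOVA that avoids such points and still recovers additive components. We ask how much of the first property can be kept by any method that has the second.

### 1.1 Spurious slopes under dependent inputs

Let the inputs be uniform on the band

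$$S_h=\{(x_1,x_2,z): |x_1|<3,\ |x_2|<3,\ |x_1-z|<h/2\},\qquad 0<h\le1, \tag{1}$$

and consider $F=(x_1-z)\sin(x_2/h)$. On the band, $|F|\le h/2$ and the slope of $F$ in $x$ is at most one. The weighted functional ANOVA assigns the term $x_1\sin(x_2/h)$ to the pair $(x_1,x_2)$. The resulting plot has slopes of order $1/h$.

For a single plotted variable such behavior can be avoided. The accumulated local effects (ALE) of Apley and Zhu (2020) average the derivative of $F$ over the conditional distribution of the other inputs and then integrate. No slope is ever increased. With two plotted variables, the averaged gradient need not be a gradient, and this remedy is unavailable.

### 1.2 Desiderata for bivariate effects

We use two of Hooker's desiderata and measure the failure of a third. Section 2 gives formal definitions.

**Additivity.** The effect of $f(x)+g(z)$ should be $f$, up to a constant.

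**Faithfulness.** Changing $F$ on a set of probability zero should leave the effect unchanged. More quantitatively, a change of size $\varepsilon$ in $L^2(P)$, where $P$ is the input distribution, should move the effect by at most $K\varepsilon$.

**Slope preservation.** Adding to $F$ a function with slopes at most one should add to the effect a function with slopes at most $\Lambda$. Ideally $\Lambda=1$.

### 1.3 A logarithmic law

Suppose that one linear combination of $x_1$ and $x_2$ is determined by $z$ to within $\delta$. Our main lower bound states that every additive and faithful effect on the unit disc has $\Lambda\ge\log(1/\delta)-C$. Nothing else is assumed about the distribution. A quantitative version allows the combination to stray further with small probability.

We also construct an effect that matches this bound, including its leading constant. To state the outcome, define the variance inflation factor

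$$V=\max_{|e|=1}\frac{\operatorname{Var}(e\cdot X)}{E\operatorname{Var}(e\cdot X\mid Z)}. \tag{2}$$

With $\log_+=\max(\log,0)$, the least possible values of $\Lambda$ are as follows.

| Inputs | Faithfulness | Least $\Lambda$ |
|---|---|---|
| Continuous positive density on a bounded convex set with slices of width $h$, whose range in $x$ lies between discs of radii $3$ and $R$ | null sets ignored | $\log(1/h)+O(\log R)$ |
| Gaussian, with $X$ standard | $K\ge CV$ | $\frac12\log_+(V/\log K)+O(1)$ |
| Log-concave, with the density of $X$ at least $\gamma$ on the disc of radius $3$ | $K\ge C_\gamma V$ | $\frac12\log V$, to within $\log\log K+C_\gamma$ |

The theory of the weighted functional ANOVA has mostly addressed existence, uniqueness and mean square stability; see Stone (1994), Chastaing et al. (2012), Il Idrissi et al. (2023) and Ferrere et al. (2026). Hooker et al. (2021) document the harm done by extrapolation. Baniecki et al. (2024) bound the sensitivity of partial dependence and ALE to perturbations, and Bilodeau et al. (2024) prove impossibility results for local attributions. We know of no earlier lower bound on slopes that covers all effect plots.

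The closest mathematical work concerns projections of vector fields onto gradients. That these are unbounded in the supremum norm goes back to Henkin (1967). Quantitative relatives on planar grids, phrased through transportation cost, are due to Naor and Schechtman (2007) and Gartland and Ostrovskii (2026). Dilworth et al. (2023) study minimal projections on discrete tori. A logarithm is to be expected from that literature.

What we add is the connection to effect plots, for which a single dependent direction suffices, and matching bounds with the exact constant. Our proof replaces the classical averaging of a projection over a symmetry group (Grünbaum 1960) by a local identity, so the input distribution needs no symmetry.

### 1.4 Structure of the paper

Section 2 defines effects and reduces the problem to linear ones. Section 3 proves the lower bound and Section 4 gives the matching construction. Sections 5 and 6 establish the table above. Section 7 returns to the band (1) to examine existing diagnostics.

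## 2 Effects and slope inflation

Let $(X,Z)$ have distribution $P$ on $\mathbb R^2\times\mathbb R^{d-2}$, with $d\ge3$. We write $B(a,r)$ for an open disc and take $W=B(0,1)$ as the plotting window. Distances are Euclidean and logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\mathcal L$ be the space of bounded Borel functions $F(x,z)$ for which

$$L(F)=\sup_z\operatorname{Lip}F(\cdot,z)<\infty .$$

No smoothness in $z$ is required. Functions on $W$ are identified when they differ by a constant, and $\|f\|_W=\inf_c\|f-c\|_{L^2(W)}$.

**Definition 2.1.** *An* effect *is a map $T$ from $\mathcal L$ to the Lipschitz functions on $W$. It may depend on $P$ in any way. It is*

- additive *if $T(f(x)+g(z))=f$ for all such functions in $\mathcal L$;*
- faithful *if $TF=TG$ whenever $F=G$ almost surely;*
- $K$-faithful *if $\|TF-TG\|_W\le K\|F-G\|_{L^2(P)}$ for all $F,G$.*

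*Its* slope inflation *$\Lambda(T)$ is the least $\Lambda$ such that $\operatorname{Lip}(TF-TG)\le\Lambda L(F-G)$ for all $F,G$, and is infinite if there is none.*

We write $\Lambda_*(P)$ for the infimum of $\Lambda(T)$ over additive faithful effects, and $\Lambda_*(P,K)$ for the infimum over additive $K$-faithful effects. Additivity forces $\Lambda(T)\ge1$. The parameter $K$ matters for distributions such as the Gaussian, where ignoring null sets does not prevent extrapolation.

For linear $T$, the inflation is the largest slope of $TF$ when $L(F)\le1$. The following standard argument shows that nonlinear effects do no better (Lindenstrauss 1964; Benyamini and Lindenstrauss 2000, Chapter 7).

**Lemma 2.1.** *Let $T$ be additive with $\Lambda(T)<\infty$. There is a linear additive effect $T'$ with $\Lambda(T')\le\Lambda(T)$, which is faithful or $K$-faithful whenever $T$ is.*

*Proof.* Normalize all effects to vanish at the origin. Let $\mathcal A\subset\mathcal L$ consist of the functions $f(x)+g(z)$. Every abelian group carries a translation invariant mean on its bounded functions. Take such means $\mathsf M$ on $\mathcal A$ and $\mathsf M'$ on $\mathcal L$, and define, pointwise on $W$,

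$$T_1F=\mathsf M_A\,[T(F+A)-TA],\qquad T'F=\mathsf M'_G\,[T_1(F+G)-T_1G].$$

Consider the set

$$\mathcal C_F=\{f: f(0)=0,\ \operatorname{Lip}f\le\Lambda(T)L(F),\ \|f\|_W\le K\|F\|_{L^2(P)}\},$$

omitting the last condition if no $K$ is given. It is convex and, by equicontinuity, closed under pointwise convergence. By Hahn–Banach it contains every pointwise mean of its members. Hence $T_1F-T_1G\in\mathcal C_{F-G}$, and then $T'F\in\mathcal C_F$. Both formulas also preserve faithfulness.

Since $T$ is linear on $\mathcal A$, invariance of $\mathsf M$ gives $T_1(F+A)=T_1F+TA$ for $A\in\mathcal A$. Thus $T'A=TA$. Invariance of $\mathsf M'$ gives $T'(F+G)=T'F+T'G$. Together with $T'F\in\mathcal C_F$, this implies linearity. □

Throughout, $\varphi(x)=\delta^{-2}\varphi_1(x/\delta)$, where $\varphi_1$ is a fixed smooth radial probability density with compact support in $W$. We put $J(x_1,x_2)=(-x_2,x_1)$ and $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$.

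## 3 A lower bound for all effects

Fix $\delta>0$, a unit vector $e$ and a Borel function $\mu(z)$. We think of the data as lying in the strips

$$\Sigma_z=\{x:|e\cdot x-\mu(z)|\le\delta\}.$$

On a thin strip, a smooth vector field is nearly a gradient. To make this precise, write $x=se+tJe$ and $v=v_se+v_tJe$. For a smooth field $v$ supported in $W$, define

$$Iv(x,z)=\int_{-\infty}^t v_t(\mu(z),t')\,dt'+\int_{\mu(z)}^s v_s(s',t)\,ds'.$$

**Lemma 3.1.** *The map $I$ is linear, and $I\nabla f=f$ for smooth $f$ supported in $W$. Moreover*

$$\nabla_xIv(x,z)=v(x)-Je\int_{\mu(z)}^s\operatorname{curl}v(s',t)\,ds'. \tag{3}$$

*In particular $Iv\in\mathcal L$ and $L(Iv)\le C\|v\|_{C^1}$.*

*Proof.* The identity $I\nabla f=f$ is the fundamental theorem of calculus. For (3), differentiate and substitute $\partial_tv_s=\partial_sv_t-\operatorname{curl}v$. The bounds follow because a line meets $W$ in length at most two. □

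Next we build fields of size one, each the sum of a steep gradient and a remainder. They are indexed by a center $a$, and the remainders will cancel when we average over $a$.

**Lemma 3.2.** *There are functions $f_a^1(x),f_a^2(x)$ and a field $b_a(x)$, jointly smooth in $(a,x)$, with the following properties.*

*(i) They are supported in $W$ as functions of $x$. They vanish for $a$ outside a compact set $W_0$, and $B(a,\delta)\subset W$ for $a\in W_0$.*

*(ii) On $B(a,\delta)$ we have $f_a^i(x)=\ell(a)(x_i-a_i)$, where the mean of $\ell$ over $W$ is at least $\log(1/\delta)-C$.*

*(iii) The fields*

$$v_a^1=\nabla f_a^1-\partial_{a_2}b_a,\qquad v_a^2=\nabla f_a^2+\partial_{a_1}b_a \tag{4}$$

*satisfy, for all $a$ and $x$,*

$$|v_a^i(x)|+\delta\sup_{|x'-x|\le\delta}|\operatorname{curl}v_a^i(x')|\le1. \tag{5}$$

*Proof.* Fix a smooth $\chi$ on $[0,\infty)$ with $\chi(0)=1$, with $0\le\chi(t)\le1-t$ on $[0,1/2]$, and with $\chi=0$ on $[1/2,\infty)$. Let $c_0=\sup|\chi'|$. For a constant $M\ge3$ chosen below, put $\rho=\rho(a)=(1-|a|^2)/M$ and

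$$\kappa(a,r)=\chi\Big(\frac{M\delta}{r}+\frac r\rho\Big),\qquad \lambda(a,r)=\int_r^\infty\kappa(a,\sigma)\,\frac{d\sigma}{\sigma},$$

with $\kappa=0$ for $|a|\ge1$. Then $\kappa$ vanishes unless $2M\delta<r<\rho/2$. So $\lambda$ is constant in $r$ for $r\le2M\delta$. It vanishes for $r\ge\rho/2$, and for $a$ outside $W_0=\{\rho\ge4M\delta\}$.

Write $x-a=r\theta$ with $|\theta|=1$, and set

$$f_a^i(x)=\lambda(a,r)(x_i-a_i),\qquad b_a(x)=\lambda(a,r)J(x-a).$$

These are smooth. On $W_0$ we have $1-|a|\ge M\rho/2>\max(\rho/2,\delta)$, which gives (i).

For (ii), take $\ell(a)=\lambda(a,0)$. Integrating the inequality $\chi(t)\ge1-c_0t$ over $M\delta\le\sigma\le\rho$ gives

$$\ell(a)\ge\log\frac{\rho}{M\delta}-2c_0 .$$

This also holds, trivially, when $0<\rho<M\delta$. The mean of $\log(1-|a|^2)$ over $W$ is $-1$, so (ii) follows once $M$ is fixed.

For (iii) we may assume $a\in W_0$. Let $\lambda_j$ be the derivative of $\lambda(a,r)$ in $a_j$ with $r$ held fixed. Since $r\,\partial_r\lambda=-\kappa$, the terms containing $\lambda$ itself cancel in (4), leaving

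$$v_a^1=-\kappa\,(\theta_1\theta+\theta_2J\theta)-\lambda_2\,J(x-a),\qquad v_a^2=-\kappa\,(\theta_2\theta-\theta_1J\theta)+\lambda_1\,J(x-a). \tag{6}$$

The vectors multiplying $\kappa$ have length one. Because $|\nabla\rho|\le2/M$, on the support of $\kappa$ we have

$$|\partial_r\kappa|\le\frac{c_0}{2r},\qquad|\nabla_a\kappa|\le\frac{2c_0r}{M\rho^2}\le\frac{c_0}{M\rho}.$$

Integrating the middle expression against $dr/r$ over $(0,\rho/2)$ gives $|\lambda_j|\le c_0/(M\rho)$.

The first term of each field in (6) therefore has curl at most $C/r$, and it vanishes for $r\le2M\delta$. The second has curl at most $C(|\lambda_j|+|\nabla_a\kappa|)\le C/\rho$, and it vanishes for $r\ge\rho/2$. Recall that $\rho\ge4M\delta$. Hence, for a constant $C_0\ge1$ that depends on neither $M$ nor $\delta$,

$$|v_a^i|\le\kappa+\frac{C_0}{M}\min\Big(\frac r\rho,\frac12\Big),\qquad|\operatorname{curl}v_a^i|\le\frac{C_0}{r+M\delta}.$$

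Moving $x$ by at most $\delta$ reduces $r+M\delta$ by at most half. With $M=3C_0$, the left side of (5) is thus at most

$$\kappa+\frac13\min\Big(\frac r\rho,\frac12\Big)+\frac23\cdot\frac{M\delta}{r+M\delta}.$$

If $\kappa=0$, this is at most $5/6$. If $\kappa>0$, then $\kappa\le1-M\delta/r-r/\rho$ and it is at most one. □

For a Lipschitz function $f$ on $W$, define the local mean slope

$$D_a^if=\int_W\varphi(x-a)\,\partial_if(x)\,dx.$$

**Lemma 3.3.** *If $T$ is linear and additive and $\Lambda(T)<\infty$, then*

$$\int_W\big[D_a^1(TIv_a^1)+D_a^2(TIv_a^2)\big]\,da=2\int_W\ell(a)\,da .$$

*Proof.* Define a field $U$ by $U_i(a)=D_a^i(TIb_a)$. By Lemma 3.1, $TI$ is bounded from the $C^1$ norm to the Lipschitz seminorm. Hence $U$ is continuously differentiable, and derivatives in $a$ may be passed through $TI$. It vanishes outside $W_0$.

When we compute $\operatorname{curl}U$ at $a\in W_0$, the derivatives that fall on $\varphi(x-a)$ contribute

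$$-\int_W\big[\partial_1\varphi(x-a)\,\partial_2(TIb_a)-\partial_2\varphi(x-a)\,\partial_1(TIb_a)\big]\,dx .$$

This is zero, by integration by parts. Therefore

$$\operatorname{curl}U(a)=D_a^2(TI\partial_{a_1}b_a)-D_a^1(TI\partial_{a_2}b_a).$$

Additivity gives $TI\nabla f_a^i=f_a^i$, and $D_a^if_a^i=\ell(a)$ by Lemma 3.2(ii). By (4), the integrand in the statement is $2\ell(a)+\operatorname{curl}U(a)$. The curl of a compactly supported field integrates to zero. □

**Theorem 3.1.** *Let $P$ be any distribution and put $\eta=P(|e\cdot X-\mu(Z)|>\delta)$. Every additive $K$-faithful effect satisfies*

$$\Lambda(T)\ge\log\frac1\delta-C-C\,\frac{K\sqrt\eta}{\delta^2}. \tag{7}$$

*If $\eta=0$, every additive faithful effect satisfies (7) without the last term.*

*Proof.* By Lemma 2.1 we may take $T$ linear with $\Lambda(T)<\infty$. Lemmas 3.2 and 3.3 provide $a$ and $i$ such that $v=v_a^i$ satisfies

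$$D_a^i(TIv)\ge\log(1/\delta)-C.$$

We may assume that the right side is positive. Then $v\ne0$, so $B(a,\delta)\subset W$.

By (3) and (5), $Iv(\cdot,z)$ is 1-Lipschitz on the convex set $\Sigma_z$. Let $\pi_z$ be the nearest point projection onto $\Sigma_z$ and put $G(x,z)=Iv(\pi_zx,z)$. Then $L(G)\le1$.

The difference $G-Iv$ vanishes for $x\in\Sigma_z$. Elsewhere it is an integral of $v_s$ along a segment, and so is at most two in absolute value. Hence $\|G-Iv\|_{L^2(P)}\le2\sqrt\eta$. Integration by parts gives $|D_a^if|\le C\delta^{-2}\|f\|_W$, and therefore

$$\Lambda(T)\ge D_a^i(TG)\ge D_a^i(TIv)-CK\delta^{-2}\sqrt\eta .$$

If $\eta=0$, faithfulness gives $TG=TIv$ directly. □

The inflated slope is an average over a disc, and it can have the wrong sign.

**Corollary 3.1.** *In Theorem 3.1, let $T$ be linear with $\Lambda(T)<\infty$, and suppose the lower bound has a positive value $m$. Fix any square $[-R,R]^2$ containing $W$. There is an $F\in\mathcal L$ with $0\le\partial_1F,\partial_2F\le2$ almost everywhere on this square, for every $z$, such that $D_a^i(TF)\le1-m$ for some $i$ and some disc $B(a,\delta)\subset W$.*

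*Proof.* Take $F=f(x)-G$, with $G$ as above and $f$ a bounded Lipschitz function equal to $x_1+x_2$ on the square. □

If $\eta=0$ for one $\delta$, then $\eta=0$ for every larger $\delta$. The corollary then applies at each coarser resolution as well.

## 4 An effect built from local grids

Hooker's estimates compare values of $F$ on product grids. We need products only locally.

**Definition 4.1.** *For $0<\delta\le1/2$, we say that $P$ has* $(\delta,A)$-overlap *if there are probability measures $\nu_a$ on $\mathbb R^{d-2}$, measurable in $a\in B(0,2)$, such that*

$$1_{B(a,\delta)}(x)\,dx\,\nu_a(dz)\le A\,P(dx,dz).$$

On each disc we form a local partial dependence and record its level and slope:

$$F_a(x)=\int F(x,z)\,\nu_a(dz),\qquad \alpha(a)=\int\varphi(x-a)F_a(x)\,dx,\qquad\beta(a)=\int\varphi(x-a)\nabla F_a(x)\,dx .$$

The field $\beta$ need not be a gradient. We integrate it by least squares, as is done in surface reconstruction (Horn and Brooks 1986). Identify $\mathbb R^2$ with $\mathbb C$, let $\Gamma(y)=(2\pi)^{-1}\log|y|$, and for $|x|<3/2$ put

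$$N(x,a)=\Gamma(x-a)+\frac1{2\pi}\log|4-\bar xa|,\qquad H\beta(x)=-\int_{B(0,2)}\nabla_aN(x,a)\cdot\beta(a)\,da .$$

Here $N$ is the Neumann function of $B(0,2)$. Its Laplacian in $a$ is the point mass at $x$, and its normal derivative on $|a|=2$ is $1/(4\pi)$. Green's formula gives $H\nabla g=g$, up to a constant, for smooth $g$. The second term of $N$ has bounded derivatives, since $|4-\bar xa|\ge1$.

For $x\in W$, our effect is

$$TF(x)=(\varphi*H\beta)(x)+\int\varphi(x-a)\,[F_a(x)-\alpha(a)]\,da. \tag{8}$$

The first term carries the broad shape and the second restores detail below the scale $\delta$.

**Theorem 4.1.** *Under $(\delta,A)$-overlap, the effect (8) is linear, additive and $C\sqrt A/\delta$-faithful, and*

$$\Lambda(T)\le\log(1/\delta)+C .$$

*Proof.* *Additivity.* If $F=f(x)+g(z)$, then $\beta=\nabla(\varphi*f)$. The first term of (8) is $\varphi*\varphi*f$ up to a constant, and the second is $f-\varphi*\varphi*f$.

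*Slopes.* Let $L(F)\le1$, so that $|\beta|\le1$. Apart from a contribution bounded by $C$, the derivative of the first term in a unit direction $n$ is

$$\int_{B(0,2)}\big[\nabla^2(\varphi*\Gamma)(x-a)\,n\big]\cdot\beta(a)\,da. \tag{9}$$

For $|y|>\delta$, the mean value property gives $\varphi*\Gamma(y)=\Gamma(y)$. The matrix $2\pi|y|^2\nabla^2\Gamma(y)$ is a reflection, so $|\nabla^2\Gamma(y)n|=1/(2\pi|y|^2)$. For $|y|\le\delta$, placing one derivative on each factor gives $|\nabla^2(\varphi*\Gamma)|\le C\delta^{-2}$. Thus (9) is bounded by

$$C+\int_{\delta<|y|<3}\frac{dy}{2\pi|y|^2}=C+\log\frac3\delta .$$

In the second term, $|F_a-\alpha(a)|\le2\delta$ on $B(a,\delta)$. Its gradient is therefore bounded by $\int(\varphi+2\delta|\nabla\varphi|)\le C$.

*Faithfulness.* Put $q(a)=E[F^2\,1\{X\in B(a,\delta)\}]$, so that $\int q\le\pi\delta^2EF^2$. Jensen's inequality and overlap give $\int_{B(a,\delta)}F_a^2\le Aq(a)$. Integrating by parts in the definition of $\beta$, we find

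$$|\beta(a)|^2\le C\delta^{-4}Aq(a),\qquad\int_{B(0,2)}|\beta|^2\le CA\delta^{-2}EF^2 .$$

The kernel of $H$ is bounded by $C/|x-a|$. By Young's inequality, the first term of (8) has squared $L^2(W)$ norm at most $CA\delta^{-2}EF^2$. By Jensen's inequality, that of the second is at most

$$\int_{B(0,2)}\int\varphi(x-a)[F_a(x)-\alpha(a)]^2\,dx\,da\le C\delta^{-2}A\int q\le CA\,EF^2 .\qquad\square$$

The slope bound uses $F$ only on the sets $B(a,\delta)\times\operatorname{supp}\nu_a$, which lie in the support of $P$. Our bounds on $\Lambda_*$ therefore also hold if $L(F)$ is measured on the support alone.

## 5 Convex supports and Gaussian inputs

For two families of distributions, Theorems 3.1 and 4.1 agree up to an additive constant. Given a set $S\subset\mathbb R^d$, let $S_z=\{x:(x,z)\in S\}$, and define its slice width

$$h(S)=\inf_{|e|=1}\ \sup_z\ \sup_{x,x'\in S_z}e\cdot(x-x').$$

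**Theorem 5.1.** *Let $S$ be bounded, open and convex. Suppose that its projection on the $x$ plane contains $B(0,3)$ and lies in $B(0,R)$. Let $P$ have a density that is continuous and positive on $S$ and zero elsewhere. With $h=h(S)$,*

$$\log(1/h)-C\le\Lambda_*(P)\le\log(R/h)+C .$$

*Proof.* Choose $e$ such that every slice has width at most $2h$ in direction $e$. Let $\mu(z)$ be the midpoint of the interval $e\cdot S_z$. Theorem 3.1, with $\delta=h$ and $\eta=0$, gives the lower bound.

For the upper bound, note that $\bigcup_z(S_z-S_z)$ is convex and has support function at least $h$. It therefore contains $B(0,h)$. So one slice contains a horizontal segment of length $h/2$, and one contains a vertical segment of that length. The slice midway between them contains a square of side $h/4$, and hence a disc $B(a_0,h/8)$ with $|a_0|<R$.

Let $|a|\le2$ and $\tau=1/(R+3)$. The point $(a-\tau a_0)/(1-\tau)$ lies in $B(0,3)$, and thus in some slice. By convexity, some slice contains $B(a,\tau h/8)$.

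Put $\delta=\tau h/32$, which is at most $1/16$ because $h\le2R$. Cover $B(0,2)$ by finitely many discs $B(a_j,\delta)$ with $|a_j|\le2$. Since $S$ is open, it contains a compact product $\overline{B(a_j,2\delta)}\times Q_j$ with $Q_j$ a cube. Let $\nu_a$ be uniform on $Q_j$ for the first $j$ with $a\in B(a_j,\delta)$. This gives $(\delta,A)$-overlap for some finite $A$, and Theorem 4.1 applies. □

For Gaussian inputs, $V=1/(1-c^2)$, where $c$ is the first canonical correlation between $X$ and $Z$. Here we can trace the exchange between extrapolation and slope inflation.

**Theorem 5.2.** *Let $P$ be a nondegenerate Gaussian distribution with $X\sim N(0,I_2)$. For all $K\ge CV$,*

$$\Big|\Lambda_*(P,K)-\frac12\log_+\frac{V}{\log K}\Big|\le C .$$

*Proof.* Put $h=V^{-1/2}\le1$, and take the constant large enough that $\log K\ge1$. For a maximizing $e$ in (2) and $\mu(Z)=E(e\cdot X\mid Z)$, the residual is $N(0,h^2)$. With $\delta=4h\sqrt{\log K}$ we have $\eta\le2K^{-8}$ and $\delta^{-2}\le K$. The lower bound follows from (7) and $\Lambda_*\ge1$.

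For the upper bound, the conditional densities of $Z$ satisfy

$$\frac{p(z\mid x)}{p(z\mid a)}=\exp\Big\{(x-a)\cdot\xi_a(z)-\tfrac12(x-a)^T\mathcal I(x-a)\Big\}.$$

Here $\mathcal I=\operatorname{Cov}(X\mid Z)^{-1}-I_2$ has norm at most $h^{-2}$, and the score $\xi_a(Z)$ is $N(0,\mathcal I)$ given $X=a$. The event $|\xi_a|\le2/h$ has conditional probability at least $1/2$. Let $\nu_a$ be the law of $Z$ given $X=a$ and this event.

The density of $X$ is bounded below on $B(0,5/2)$. For each $\delta\le1/2$ we therefore have $(\delta,A)$-overlap with

$$A\le C\exp\{2\delta/h+\delta^2/(2h^2)\}\le C\exp(\delta^2/h^2).$$

Take $\delta=\min(1/2,h\sqrt{\log K})$. Then $C\sqrt A/\delta\le C\sqrt{KV}$, which is at most $K$ when $K$ is a large enough multiple of $V$. Theorem 4.1 completes the proof. □

Thus, as $V$ grows, bounded slope inflation requires $K$ to grow exponentially in $V$.

## 6 Log-concave inputs

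We now let $P$ have a log-concave density $p(x,z)$ whose $x$-marginal satisfies

$$p_X\ge\gamma>0\quad\text{on }B(0,3). \tag{10}$$

Constants $C_\gamma$ depend only on $\gamma$. Condition (10) places the window in the body of the data. An isotropic log-concave density in the plane is bounded below by an absolute constant on $B(0,1/9)$ (Lovász and Vempala 2007, Theorem 5.14). So (10) always holds with an absolute $\gamma$ after an affine change of $x$, and such a change leaves $V$ unaltered.

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. The convex set $\{p_X\ge\gamma/2\}$ contains $B(0,3)$ and has area at most $2/\gamma$, so it lies in $B(0,1/\gamma)$. Log-concavity along rays then gives $p_X(x)\le\gamma2^{-\gamma|x|}$ for $|x|\ge1/\gamma$. Consequently $E|X|^4\le C_\gamma$, and $\operatorname{Var}(e\cdot X)$ lies between $1/C_\gamma$ and $C_\gamma$ for unit $e$. Writing $h^2=\min_{|e|=1}E\operatorname{Var}(e\cdot X\mid Z)$, we obtain

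$$\big|\tfrac12\log V-\log(1/h)\big|\le C_\gamma. \tag{11}$$

The next lemma shows that a single length governs both the overlap and the thinness of $P$, whatever the value of $d$.

**Lemma 6.1.** *There are a length $0<t\le C_\gamma$, a unit vector $e$ and a Borel function $\mu$ such that:*

*(i) $P$ has $(\delta,2/\gamma)$-overlap with $\delta=\min(\gamma t/12,1/2)$;*

*(ii) $P\big(|e\cdot X-\mu(Z)|>18t\log(1/\varepsilon)\big)\le C_\gamma\varepsilon$ for $0<\varepsilon\le\min(t,1/2)$;*

*(iii) $t/4\le h\le C_\gamma\,t\log(2+1/t)$.*

*Proof.* For $y\in\mathbb R^2$ let

$$\Omega(y)=\iint\min\{p(x,z),p(x+y,z)\}\,dx\,dz .$$

This function is continuous, even and log-concave. It equals one at the origin and tends to zero at infinity. Let $t$ be the radius of the largest centered disc in the convex set $\{\Omega\ge1/2\}$, and let $te$ be a point where the disc touches the boundary. By convexity and symmetry, the set lies in $\{|e\cdot y|\le t\}$. Log-concavity along rays gives

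$$\Omega(y)\ge1-|y|/t\quad(|y|\le t),\qquad\Omega(y)\le2^{-|e\cdot y|/(2t)}\quad(|e\cdot y|\ge2t). \tag{12}$$

For any unit $n$, let $r(x,z)=n\cdot x-E(n\cdot X\mid Z=z)$. Then $|r(x,z)|+|r(x+tn,z)|\ge t$. Integrating against $\min\{p(x,z),p(x+tn,z)\}$ shows that $2E|r|\ge t\,\Omega(tn)\ge t/2$. Hence $t\le4h\le C_\gamma$.

For $0<\tau\le t$, let $p_\tau(x,z)$ be the minimum of $p(x+y,z)$ over the four points $y=(\pm\tau,0),(0,\pm\tau)$. It is log-concave. Also $p(\cdot,z)\ge p_\tau(x,z)$ on the convex hull of the four points $x+y$, which has area $2\tau^2$ and contains $B(x,\tau/2)$. By (12),

$$0\le\iint(p-p_\tau)\le\sum_y(1-\Omega(y))\le4\tau/t. \tag{13}$$

*Proof of (i).* Take $\tau=\min(\gamma t/6,1)$ and $q(x)=\int p_\tau(x,z)\,dz$. The set $\{q\ge\gamma/2\}$ is convex. If it omitted a point $a\in B(0,2)$, it would omit half of $B(a,1)$. Then $\int(p_X-q)\ge\pi\gamma/4>4\tau/t$, contrary to (13). So $q\ge\gamma/2$ on $B(0,2)$, and we may take $\nu_a(dz)=p_\tau(a,z)\,dz/q(a)$.

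*Proof of (ii).* Wherever $p_\tau\ge p/2>0$, integration over the convex hull above shows that the conditional density satisfies $p(x\mid z)\le\tau^{-2}$. By (13),

$$P\big(p(X\mid Z)>\tau^{-2}\big)\le8\tau/t .$$

Let $X'$ be a copy of $X$ that is conditionally independent given $Z$, and put $Y=X'-X$. Where both conditional densities are at most $\tau^{-2}$, the joint density of $(X,X',Z)$ is at most $\tau^{-2}\min\{p(x,z),p(x',z)\}$. For $s\ge2t$ and $D>0$, (12) therefore gives

$$P(|e\cdot Y|>s)\le\frac{16\tau}{t}+P(|Y|>D)+\frac{\pi D^2}{\tau^2}\,2^{-s/(2t)} .$$

Choose $\tau=\varepsilon t$, $D=\varepsilon^{-1/2}$ and $s=18t\log(1/\varepsilon)$. Then $D^2/\tau^2\le\varepsilon^{-5}$ and $2^{-s/(2t)}\le\varepsilon^6$. Chebyshev's inequality bounds the middle term, and we get

$$P(|e\cdot Y|>s)\le C_\gamma\varepsilon. \tag{14}$$

If $\mu(Z)$ is a conditional median of $e\cdot X$, then $P(|e\cdot X-\mu(Z)|>s)\le2P(|e\cdot Y|>s)$. This proves (ii).

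*Proof of (iii).* The first inequality was shown above. By (14), the Cauchy–Schwarz inequality and the fourth moment bound,

$$h^2\le\tfrac12E(e\cdot Y)^2\le s^2+C_\gamma\sqrt\varepsilon .$$

Take $\varepsilon=\min(t,1/2)^4$. □

**Theorem 6.1.** *Let $P$ have a log-concave density satisfying (10). For all $K\ge C_\gamma V$,*

$$\big|\Lambda_*(P,K)-\tfrac12\log V\big|\le\log\log K+C_\gamma .$$

*Proof.* Lemma 6.1(iii) implies $h^2\le C_\gamma t$, so $1/t\le C_\gamma V$ by (11). By Lemma 6.1(i) and Theorem 4.1, the effect (8) is $C_\gamma/t$-faithful. If the constant in the hypothesis is large enough, this effect is therefore $K$-faithful, and $K\ge3+1/t$. Its inflation is at most

$$\log(1/t)+C_\gamma\le\log(1/h)+\log\log(2+1/t)+C_\gamma\le\log(1/h)+\log\log K+C_\gamma .$$

For the lower bound, apply Lemma 6.1(ii) with $\varepsilon=K^{-6}$. This gives $\delta=108\,t\log K\ge1/K$ and $\eta\le C_\gamma K^{-6}$, so the last term of (7) is at most $C_\gamma$. Since $t\le4h$,

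$$\Lambda_*(P,K)\ge\log(1/h)-\log\log K-C_\gamma .$$

Now use (11). □

In particular, for fixed $\gamma$ and $c>1$, we have $\Lambda_*(P,V^c)=(\tfrac12+o(1))\log V$ as $V\to\infty$, uniformly in $d$.

## 7 A demonstration with existing diagnostics

Let $P$ be uniform on the band (1). Its slice width is $h$, so Theorem 5.1 gives $\Lambda_*(P)=\log(1/h)+O(1)$. We compare this with three established surfaces.

(a) The bivariate effect of Hooker (2007, equation (6)) is the term $f$ in a weighted least squares fit of $f(x_1,x_2)+g_1(x_1,z)+g_2(x_2,z)$, under side conditions that allocate the lower order terms.

(b) The second order ALE is a double integral of $E(\partial_1\partial_2F\mid X=x)$, adjusted by univariate functions.

(c) The two-block effect is the term $f$ in the weighted least squares fit of $f(x_1,x_2)+g(z)$.

In (a) and (b), main effects may be included in the plot or left out.

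**Proposition 7.1.** *For each of (a), (b) and (c), there is an $F\in\mathcal L$ with $L(F)\le1$ whose surface has Lipschitz constant at least $1/(3h)$ on $W$.*

*Proof.* Let $\psi$ truncate its argument to $[-h/2,h/2]$, and take $F=\psi(x_1-z)\sin(x_2/h)$. Then $L(F)\le1$, and on the band

$$F=x_1\sin(x_2/h)-z\sin(x_2/h).$$

This lies in the model of (a), so any minimizer reproduces $F$ almost surely. Fixing $z$ within small boxes of the band shows that $f-x_1\sin(x_2/h)$ is locally a sum of univariate functions. The same holds in (b), since $\partial_1\partial_2F=h^{-1}\cos(x_2/h)$ on the band.

If $f$ is Lipschitz on $W$, its mixed difference over $[-1/2,1/2]\times[0,s]$ is thus $\sin(s/h)$ for small $s>0$. That difference is at most $2s\operatorname{Lip}f$. Letting $s\to0$ gives $\operatorname{Lip}f\ge1/(2h)$.

For (c), take $F=\sin(x_2)\sin(z/h)$, for which $L(F)=1$. Put

$$f(x)=E(F\mid X=x)=2\sin(1/2)\sin(x_2)\sin(x_1/h).$$

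Since $\sin X_2$ is centered and independent of $(X_1,Z)$, the residual $F-f$ has mean zero given $Z$ as well as given $X$. So $f$ is the least squares effect, which is unique up to a constant because the band is open and connected. Its slope in $x_1$ at $(0,1/2)$ is $2\sin^2(1/2)/h>1/(3h)$. □

The argument for (a) and (b) applies to any method that recovers the interaction in $f(x_1,x_2)$ in the presence of arbitrary terms $g_1(x_1,z)+g_2(x_2,z)$. This is a stronger form of additivity than that of Definition 2.1, and (8) gives it up. On the band, the stronger form costs at least order $1/h$, while recovery from $f(x)+g(z)$ costs $\log(1/h)+O(1)$.

## 8 Conclusion

Under strong dependence, no bivariate diagnostic can be additive, faithful and slope preserving at once. For convex supports and for Gaussian and log-concave inputs, the smallest possible inflation is logarithmic in the strength of the dependence, and we have found its leading constant. The weighted functional ANOVA can be exponentially far from this limit, while least squares integration of local partial dependence attains it.

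These are worst-case statements for a known distribution, Euclidean slopes and an interior window. We have not treated estimation from a sample, or behavior at the edge of the data. For general log-concave inputs, a term of order $\log\log K$ remains undetermined.

## References

Apley, D. W. and J. Zhu (2020). Visualizing the effects of predictor variables in black box supervised learning models. *Journal of the Royal Statistical Society B 82*, 1059–1086.

Baniecki, H., G. Casalicchio, B. Bischl, and P. Biecek (2024). On the robustness of global feature effect explanations. arXiv:2406.09069.

Benyamini, Y. and J. Lindenstrauss (2000). *Geometric Nonlinear Functional Analysis*. Providence: American Mathematical Society.

Bilodeau, B., N. Jaques, P. W. Koh, and B. Kim (2024). Impossibility theorems for feature attribution. *Proceedings of the National Academy of Sciences 121*. arXiv:2212.11870.

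Chastaing, G., F. Gamboa, and C. Prieur (2012). Generalized Hoeffding–Sobol decomposition for dependent variables: application to sensitivity analysis. *Electronic Journal of Statistics 6*, 2420–2448.

Dilworth, S. J., D. Kutzarova, and M. I. Ostrovskii (2023). Cycle spaces: invariant projections and applications to transportation cost. arXiv:2305.12582.

Ferrere, B., N. Bousquet, F. Gamboa, and J.-M. Loubes (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics 29*, 1189–1232.

Gartland, C. and M. Ostrovskii (2026). Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.

Grünbaum, B. (1960). Projection constants. *Transactions of the American Mathematical Society 95*, 451–465.

Henkin, G. M. (1967). Impossibility of a uniform homeomorphism between spaces of smooth functions of one and of $n$ variables ($n\ge2$). *Matematicheskii Sbornik 74*, 595–607.

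Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *Journal of Computational and Graphical Statistics 16*, 709–732.

Hooker, G., L. Mentch, and S. Zhou (2021). Unrestricted permutation forces extrapolation: variable importance requires at least one more model, or there is no free variable importance. *Statistics and Computing 31*, 82.

Horn, B. K. P. and M. J. Brooks (1986). The variational approach to shape from shading. *Computer Vision, Graphics, and Image Processing 33*, 174–208.

Il Idrissi, M., N. Bousquet, F. Gamboa, B. Iooss, and J.-M. Loubes (2023). Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.

Lindenstrauss, J. (1964). On nonlinear projections in Banach spaces. *Michigan Mathematical Journal 11*, 263–287.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms 30*, 307–358.

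Naor, A. and G. Schechtman (2007). Planar earthmover is not in $L_1$. *SIAM Journal on Computing 37*, 804–826.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum 34*, 335–343.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics 22*, 118–171.
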